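# Learning Counterfactually Optimal Action Sequences under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A clinician who reviews a completed course of treatment may wonder which few decisions should have been different for this particular patient. For continuous states, such questions are answered with a bijective structural causal model. Existing guarantees for learning this model from episodes alone require that no hidden factor influenced the decisions and that the transitions have a prescribed shape, such as monotonicity. We prove that, for almost every process with two or more transitions, both requirements can be dropped.

We allow any smooth bijective mechanism in any dimension, serially dependent noise, and actions that depend on the noise. We keep a single conditional independence, for instance between the first action and the last noise variable. This one restriction determines the counterfactual trajectory of every episode under every action sequence, and it does so with almost Lipschitz stability. Consequently, counterfactual trajectories can be learned from $n$ episodes with error $O(n^{-1/2+\eta})$ for every $\eta>0$, and the resulting action sequences are counterfactually optimal up to the same error. The conclusion fails without the restriction, the second transition, or the qualifier "almost every". For Markov noise, we also give an explicit identification criterion that does not involve the policy.

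## 1 Introduction

Would this patient's kidneys have held up if fluids had been started on the first night? Which three decisions of her stay mattered most? Such questions concern one individual under decisions that were never taken. Answering them requires a structural causal model (SCM) [1], and a growing literature uses SCMs to review episodes of sequential decision making [2, 3].

Tsirtsis and Gomez-Rodriguez [4] brought this program to continuous states. Given a bijective SCM and an observed episode, their A\* method finds the best action sequence that differs from the observed one in at most $k$ steps. Its output is meaningful only if the SCM has the right counterfactuals, which they ensure with two assumptions. First, the noise is independent over time and does not influence the actions. Second, each coordinate of the next state is a monotone function of its own noise coordinate.

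Both assumptions are hard to defend in an intensive care unit. An undiagnosed infection persists for days, it moves several vital signs at once, and the clinician may notice it before it reaches the record. Confounding is left as an open direction in [4]. The shape restriction appears necessary even without confounding, because multivariate bijective SCMs are not counterfactually identifiable in general [5]. Other work either imposes a different shape, such as triangular or optimal transport maps [6, 7], or relies on observed covariates that remove all confounding [8, 9]. Appendix A discusses further related work.

We show that the sequential structure can replace both assumptions. The past affects each transition only through the current state, whereas the noise may remember much more. For almost every process, a wrong mechanism is unable to reproduce that memory.

**Our contributions.** We consider arbitrary smooth bijective mechanisms. The joint law of actions and noise is restricted only by regularity and one conditional independence. Within this model:

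1. We prove that, outside a negligible set of laws, the observed episodes identify all counterfactual trajectories. More strongly, a mechanism whose residuals violate the conditional independence by $\varepsilon$ has counterfactual error $O(\varepsilon^{1-\eta})$ (Theorem 1). No external instrument or covariate is needed.
2. We give an estimator whose counterfactual trajectories and recommended action sequences have error $O(n^{-1/2+\eta})$ (Theorem 2). The exponent does not depend on the dimension. For time-invariant mechanisms that satisfy a rank condition, episodes with two transitions suffice for every horizon (Theorem 3).
3. We show that the main hypotheses cannot be removed (Proposition 1), and we give an explicit criterion for Markov noise (Theorem 4).

All proofs are in Appendix B.

## 2 A causal model of confounded sequential decision making

An episode has $T$ transitions. Its states $S_0,\dots,S_T$ and noise variables $U_0,\dots,U_{T-1}$ lie in $\mathbb R^D$. Its actions $A_0,\dots,A_{T-1}$ lie in a finite set $\mathcal A$ with at least two elements. The states obey

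$$S_{t+1}:=g_t(S_t,A_t,U_t). \tag{1}$$

Throughout, smooth means $C^\infty$.

**Definition 1.** A *mechanism* is a tuple $g=(g_0,\dots,g_{T-1})$ such that $(s,u)\mapsto(s,g_t(s,b,u))$ is a smooth diffeomorphism of $\mathbb R^{2D}$ for every $t$ and every $b\in\mathcal A$. We write $g_t^{-1}$ for the inverse in the last argument. A family $\mathcal H$ of mechanisms is *bounded* if each partial derivative of $h_t$ and $h_t^{-1}$, including that of order zero, is bounded on each compact set uniformly over $h\in\mathcal H$.

Let $d=(T+1)D$ and write

$$X=(S_0,\dots,S_T),\qquad A=(A_0,\dots,A_{T-1}),\qquad V=(S_0,U_0,\dots,U_{T-2}),\qquad W=(V,U_{T-1}).$$

We use $a$ for action sequences and $b$ for single actions. For a fixed $a\in\mathcal A^T$, Eq. 1 defines a diffeomorphism $G_a$ of $\mathbb R^d$ that sends $W$ to $X$. Another mechanism $h$ defines $H_a$ in the same way. If we observe an episode $(x,a)$, its counterfactual trajectory under the actions $a'$ is

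$$C^g_{a\to a'}(x)=G_{a'}\big(G_a^{-1}(x)\big). \tag{2}$$

We do not model the policy, which may use the whole history and hidden variables related to the noise. We only ask for an observed variable $Z$, taking finitely many and at least two values, such that

$$Z\perp\!\!\!\perp U_{T-1}\mid V. \tag{3}$$

The variable $Z$ may be part of the action sequence. We therefore let $\mathcal A_z\subseteq\mathcal A^T$ be the nonempty set of sequences that are possible when $Z=z$, and we assume that these sets cover $\mathcal A^T$. Four choices are of particular interest.

| $Z$ | $\mathcal A_z$ | A situation in which Eq. 3 holds |
|---|---|---|
| $A$ | $\{z\}$ | Actions depend on the observed history and on independent coin flips. |
| $(A_0,\dots,A_{T-2})$ | extensions of $z$ | Each action $A_t$ may also depend on the hidden $U_0,\dots,U_t$. |
| $A_0$ | extensions of $z$ | The first action depends on $S_0$, $U_0$ and independent coin flips. Later actions are arbitrarily confounded. |
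| an external label | $\mathcal A^T$ | $Z$ records which of two clinicians was assigned at random. All actions are arbitrarily confounded. |

**Definition 2.** The law of $(Z,A,W)$ is *admissible* if it has a density $p_z(v)\,m_{z,a}(v,u)$ for $a\in\mathcal A_z$, where all $p_z$ and $m_{z,a}$ are smooth and positive, and

$$\sum_{a\in\mathcal A_z}m_{z,a}(v,u)=q(v,u)\quad\text{for every }z,\qquad \int q(v,u)\,du=1\quad\text{for every }v. \tag{4}$$

Here, $p_z$ is the density of $(Z,V)$, and $m$ is the conditional density of $(A,U_{T-1})$ given $(Z,V)$. Eq. 4 restates Eq. 3.

**On the meaning of "almost every".** We use a concrete form of prevalence [10]. Let $\mathcal M$ be the vector space of smooth tuples $m=(m_{z,a})$ for which $\sum_{a\in\mathcal A_z}m_{z,a}$ does not depend on $z$. We give it the topology of locally uniform convergence of all derivatives. A *direction* is an $e\in\mathcal M$ with compactly supported components such that $\int e_{z,a}(v,u)\,du=0$ for all $z,a,v$.

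**Definition 3.** A set $\mathcal N\subset\mathcal M$ is *negligible* if it is a countable union of Borel sets $\mathcal N_j$ with the following property. There is a finite-dimensional space $\mathcal E_j$ of directions such that, for every $m\in\mathcal M$, we have $m+e\notin\mathcal N_j$ for Lebesgue almost every $e\in\mathcal E_j$.

An arbitrarily small random perturbation of any admissible law avoids a negligible set. To see this, list bases of all the $\mathcal E_j$ as $e^1,e^2,\dots$. Given $\varepsilon\in(0,1)$, scale them so that $|e^l|\le2^{-l}\varepsilon m$ componentwise and $\|e^l\|_{C^l}\le2^{-l}\varepsilon$. Add them to $m$ with independent coefficients that are uniform on $[-1,1]$. The resulting law is admissible, and by Fubini's theorem it almost surely lies outside $\mathcal N$.

## 3 Problem statement

We observe $n$ independent copies of $(Z,A,X)$, and we know neither $g$ nor the law of the noise and the actions. Let $o(x,a)$ be a known outcome, such as a sum of rewards, that is locally Lipschitz in $x$. For an episode $(x,a)$, we want to solve the problem of [4]:

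$$\max_{a'\in\mathcal A^T}\ o\big(C^g_{a\to a'}(x),a'\big)\qquad\text{subject to}\qquad \sum_t\mathbf 1[a_t\ne a'_t]\le k. \tag{5}$$

A candidate mechanism $h$ turns the data into residuals $\tilde W=H_A^{-1}(X)$. We call $h$ *compatible* if Eq. 3 holds with $\tilde W$ in place of $W$. Any SCM that satisfies Eq. 3 and reproduces the observed law has a compatible mechanism. Counterfactuals are *identifiable* if $C^h_{a\to a'}=C^g_{a\to a'}$ for all $a,a'$ and every compatible $h$.

The following obstacles delimit what can be proved. The last one is essentially that of [5].

**Proposition 1.**

1. Without Eq. 3, every mechanism reproduces the observed law.
2. If $T=1$, $D\ge2$ and $Z$ is binary, counterfactuals are not identifiable for any admissible law.
3. For any $T$, counterfactuals are not identifiable if $U_{T-1}$ is standard Gaussian and independent of $(Z,A,V)$.

A general positive result thus needs a restriction such as Eq. 3, at least two transitions, and an exceptional set of laws. We show next that these suffice.

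## 4 Recovering counterfactuals from the residuals

**Measuring incompatibility.** Let $f_{z,a}(x)$ be the observed density of $(Z,A,X)$. Under a candidate $h$, the density of $(Z,\tilde W)$ is

$$P^h_z(\tilde w)=\sum_{a\in\mathcal A_z}f_{z,a}\big(H_a(\tilde w)\big)\,\big|\det DH_a(\tilde w)\big|. \tag{6}$$

The candidate is compatible exactly when the odds $P_z^h/P_{z'}^h$ do not depend on the last residual. We measure the violation on a ball of radius $\rho$ by

$$\Delta_\rho(h)=\max_{z,z'}\ \sup_{|(v,u)|\le\rho}\big|P^h_z(v,u)P^h_{z'}(v,0)-P^h_{z'}(v,u)P^h_z(v,0)\big|. \tag{7}$$

This quantity depends only on $h$ and the observed law, and $\Delta_\rho(g)=0$. Our main result states that it controls the counterfactual error.

**Theorem 1.** Let $T\ge2$. There is a negligible set $\mathcal N$, depending only on $D$, $T$ and the sets $\mathcal A_z$, with the following property. For every bounded family $\mathcal H$ and compact set $\mathcal K\subset\mathbb R^d$ there is a radius $\rho$ such that, for every admissible law with $m\notin\mathcal N$, every true mechanism $g\in\mathcal H$ and every $\eta\in(0,1)$,

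$$\max_{a,a'}\ \sup_{x\in\mathcal K}\big|C^h_{a\to a'}(x)-C^g_{a\to a'}(x)\big|\le C\,\Delta_\rho(h)^{1-\eta}\qquad\text{for all }h\in\mathcal H, \tag{8}$$

where $C$ does not depend on $h$. In particular, if $m\notin\mathcal N$, counterfactuals are identifiable among all mechanisms, whatever $g$ is.

If $\mathcal A_z=\mathcal A^T$ for all $z$, the directions in Definition 3 can be chosen to leave $q$ unchanged.

The last sentence concerns an external label. It says that we may fix the environment, for example one with independent Gaussian noise as in [4], and perturb only the policy. Almost every confounded policy then reveals counterfactuals which, by Proposition 1, a randomized experiment does not.

The proof starts from a count. A compatible mechanism must solve a functional equation in $(T+1)D$ variables. Since the last transition sees the past only through the current state, the unknowns of this equation are composed of functions of at most $TD$ variables. At a high enough order, the equation therefore has more Taylor coefficients than its unknowns.

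The count alone does not give Eq. 8, because the true mechanism always solves the equation and its neighbors nearly do. We divide the equation by the distance to the truth and prove that the quotient remains overdetermined, even as that distance tends to zero. This yields an inequality with a large exponent, whose form allows interpolation to bring the final exponent arbitrarily close to one.

**Estimating the optimal action sequence.** Fix $\mathcal H$, $\mathcal K$ and $\eta$, and let $\rho$ be at least the radius in Theorem 1. The method has three steps.

1. Estimate each $f_{z,a}$ with the kernel estimator of Appendix B.4. Substitute the estimates in Eqs. 6 and 7 to obtain $\hat\Delta_\rho$.
2. Choose $\hat h\in\mathcal H$ with $\hat\Delta_\rho(\hat h)\le\inf_{\mathcal H}\hat\Delta_\rho+n^{-1/2}$.
3. Solve Eq. 5 with $\hat h$ in place of $g$.

For Lipschitz dynamics and additive Lipschitz rewards, the A\* method of [4] performs the last step. It uses the residuals of the episode and never their law, so confounding does not affect it.

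**Theorem 2.** Let $T\ge2$ and $g\in\mathcal H$, and let the law be admissible with $m\notin\mathcal N$. There are $c,C>0$ such that, with probability at least $1-C\exp(-cn^{\eta/2})$, the following hold for all $x\in\mathcal K$, all $a,a'$ and all $k$:

1. $|C^{\hat h}_{a\to a'}(x)-C^g_{a\to a'}(x)|\le Cn^{-1/2+\eta}$.
2. The true counterfactual outcome of the returned sequence is within $Cn^{-1/2+\eta}$ of the optimum of Eq. 5.

For a fixed episode and all large $n$, the returned sequence is exactly optimal on this event.

A user need not know whether the law is exceptional. For every admissible law and large $n$, the proof shows that the set $\{h\in\mathcal H:\hat\Delta_\rho(h)\le n^{-1/2+\eta}\}$ contains $g$ with high probability. Its counterfactual predictions therefore form an asymptotically valid confidence set in either case.

**From two transitions to any horizon.** Long action sequences are individually rare, so it is preferable to learn from short episodes. Call $h$ *time-invariant* if all the $h_t$ coincide. Its one-step counterfactual map is

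$$\Gamma^h_{(s,b)\to(\bar s,\bar b)}(s')=h\big(\bar s,\bar b,h^{-1}(s,b,s')\big).$$

We say that $g$ satisfies the *rank condition* if every state can be written as $g(s,b,u)$ at a point where, for some $\bar b$, the map $(s,u)\mapsto(g(s,b,u),g(s,\bar b,u))$ has an invertible derivative. For example, $g(s,b,u)=s+\mu_b+\sigma_bu$ with scalars $\sigma_b>0$ qualifies once two actions have different scales.

**Theorem 3.** Let $T=2$, let $\mathcal H$ be a bounded family of time-invariant mechanisms, and let $g\in\mathcal H$ satisfy the rank condition. Let the law be admissible with $m\notin\mathcal N$. For every closed ball $\mathcal K_0\subset\mathbb R^D$ there is a radius $\rho$ such that, for every $\eta\in(0,1)$ and some $C$,

$$\big|\Gamma^h_{(s,b)\to(\bar s,\bar b)}(s')-\Gamma^g_{(s,b)\to(\bar s,\bar b)}(s')\big|\le C\,\Delta_\rho(h)^{1-\eta}$$

for all $h\in\mathcal H$, all $b,\bar b$ and all $s,s',\bar s\in\mathcal K_0$.

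Suppose that $g$ is $L$-Lipschitz in the state. Consider an episode of any length whose observed and true counterfactual states stay inside $\mathcal K_0$, at distance at least one from its boundary. Each step multiplies the error of $\hat h$ by at most $L$ and adds at most $Cn^{-1/2+\eta}$. The error after $t$ steps is thus at most $Cn^{-1/2+\eta}\sum_{j<t}L^j$, as long as this is below one. The constant $C$ does not depend on the length of the episode.

## 5 An explicit criterion for Markov noise

Theorem 1 does not decide whether a given law is exceptional. We now give a direct criterion within a natural structured class.

A *Markov model* has a time-invariant mechanism $g$ such that, for all $u$ and $s'$, some $(s,b)$ satisfies $g(s,b,u)=s'$. Given everything generated before it, the action $A_t$ has law $\pi(\cdot\mid S_t,U_t)$. Given everything up to $A_t$, the noise $U_{t+1}$ has density $q(\cdot\mid U_t)$. The functions $\pi$ and $q$ and the density of $(S_0,U_0)$ are positive and continuous. Let $Q_u$ be the law with density $q(\cdot\mid u)$, and let $\mathcal Q=\{Q_u:u\in\mathbb R^D\}$.

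**Theorem 4.** Suppose that a Markov model satisfies the following conditions.

- (M1) If $q(u'\mid\cdot)/q(u''\mid\cdot)$ is constant, then $u'=u''$.
- (M2) The identity is the only diffeomorphism of $\mathbb R^D$ that maps $\mathcal Q$ onto itself and preserves one of its members.

Then every Markov model with the same law of $(S_0,A_0,S_1,A_1,S_2)$ has the same counterfactual trajectories, for every horizon.

The two conditions involve only the noise.

**A model that satisfies the criterion.** Let $U_{t+1}=BU_t+N_t$, with $B$ invertible. Let the coordinates of $N_t$ be logarithms of independent Gamma variables with distinct shapes. In the coordinates $y_j=e^{u'_j}$, the family $\mathcal Q$ consists of the products of Gamma laws with these shapes and arbitrary rates $\vartheta$.

The logarithm of the ratio in (M1) is a constant minus $\vartheta\cdot(y'-y'')$, so (M1) holds. The log-likelihood ratios between members of $\mathcal Q$, together with the constants, span the affine functions of $y$. A map that permutes $\mathcal Q$ is therefore an affine bijection of the positive orthant, which must permute and rescale the coordinates. Distinct shapes rule out permutations, and preserving one member rules out rescaling. Hence (M2) holds.

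**Condition (M1) alone is not enough.** Let $D=3$, $\mathcal A=\{1,2\}$ and $U_{t+1}=U_t/2+N_t$, with $N_t$ standard Gaussian. This noise satisfies (M1). Write $[s]y=s\times y$, and consider

$$g(s,b,u)=s+b(I-[s])^{-1}u,\qquad h(s,b,u)=s+b(I+[s])^{-1}u.$$

For a transition from $s$ to $s'$, the vector $y=(s'-s)/b$ satisfies $[s]y=[s']y$. Thus $s=s'-b(I\mp[s'])^{-1}u$, so both mechanisms reach every $s'$ under every $u$. Their residuals satisfy $\tilde u=O(s)u=O(s')u$, where $O(s)=(I+[s])(I-[s])^{-1}$ is orthogonal. It follows that

$$\tilde U_{t+1}=\tilde U_t/2+O(S_{t+1})N_t,$$

so $h$ gives a Markov model with the same observed law. Now take the episode $(0,e_1,e_1+e_2)$ with actions $(1,1)$, and change its first action to $2$. The two mechanisms predict the different final states $2e_1+(3e_2\pm e_3)/5$.

## 6 Conclusions

We have shown that the counterfactuals of almost every smooth bijective decision process can be learned from confounded episodes at nearly the parametric rate. Two transitions and one conditional independence take the place of monotonicity and unconfoundedness.

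The result has limits. Its constants depend on the dimension and the law, and they cannot be uniform near non-identifiable laws. We do not claim that the minimization over $\mathcal H$ is computationally efficient. Bijectivity, Eq. 1 and Eq. 3 remain substantive assumptions. Practical estimators, explicit constants for common noise models and continuous actions are natural next steps.

## A Further related work

**Counterfactual identifiability.** The closest results are those of Nasr-Esfahany et al. [8] and Braun et al. [9]. They identify multivariate bijective mechanisms from an observed covariate that removes confounding, changes the noise law sufficiently, and does not enter the mechanism. Braun et al. also express compatibility as a conditional independence of residuals, and they describe the remaining ambiguity by a symmetry group. Condition (M2) is in the same spirit. In our setting, the variable $V$ depends on the unknown mechanism, the observed states do enter the mechanism, and the actions may remain confounded given $V$.

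**Instrumental variables.** For confounded discrete actions, known results use scalar monotone mechanisms with sufficiently rich instruments [8, 11], or gradients of convex functions, for which Kono [12] proves local identification. Binary instruments suffice in triangular models with monotone structure [13, 14, 15]. Loh [16] obtains generic identification from a binary instrument in scalar regression and quantile models. Using earlier variables as instruments is classical for panel data [17].

**Temporal dependence and residuals.** Serial dependence restores identifiability in nonlinear independent component analysis [18]. Hu and Shum [19] identify dynamic models with a latent Markov state under injectivity conditions and a monotone normalization. Generic identification through independent residuals, and estimation by minimizing their dependence, are familiar from additive noise models [20, 21].

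**Proof techniques.** Counting Taylor coefficients to rule out superpositions of functions of fewer variables is a classical argument associated with Hilbert's thirteenth problem [22]. Polynomial perturbations combined with covering numbers come from [23], and the Borel–Cantelli refinement comes from [24]. The prospect of a nearly linear estimate is suggested by Gromov's theorem on inverting generic linear differential operators [25], although we do not use that theorem.

## B Proofs

### B.1 Standard facts

We use the following results.

- **(F1)** A polynomial image of $\mathbb R^p$ is semialgebraic and has dimension at most $p$. The dimension of a semialgebraic set is preserved by injective semialgebraic maps and by taking the closure [26, Section 2.8].
- **(F2)** A bounded semialgebraic set of dimension at most $p$ can be covered by $O(\varepsilon^{-p})$ balls of radius $\varepsilon\le1$ [27, Chapter 5].
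- **(F3)** Let $\kappa,\sigma\ge0$ be continuous semialgebraic functions on a compact semialgebraic set. If $\kappa$ vanishes wherever $\sigma$ does, then $\kappa^{\gamma_0}\le C\sigma$ for some $C$ and some $\gamma_0\ge1$. This is the Łojasiewicz inequality [26, Corollary 2.6.7].
- **(F4)** On a closed ball, $\|f\|_{C^j}\le C\|f\|_{C^0}^{1-j/l}\|f\|_{C^l}^{j/l}$ for $0<j<l$ [28, Appendix A]. Hence a family that is bounded in every $C^l$ satisfies $\|f\|_{C^j}\le C\|f\|_{C^0}^{1-\nu}$ for each $j$ and each $\nu\in(0,1)$.

The *$r$-jet* $j^rf(w)$ is the vector of all partial derivatives of $f$ at $w$ of order at most $r$.

### B.2 Proof of Proposition 1

For part 1, declare the residuals $H_A^{-1}(X)$ to be the noise.

For part 2, we have $V=S_0$. Let $z,z'$ be the two values of $Z$. Fix an action $b$ and put $\mu=m_{z,b}-m_{z',b}$, reading a missing component as zero. There is a nonzero, smooth, compactly supported field $Y(s,u)\in\mathbb R^D$ with $\operatorname{div}_u(\mu Y)=0$. If $\mu\equiv0$, any such field works. Otherwise, take a bump function $\zeta$ supported in $\{\mu\ne0\}$ and set

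$$Y=\mu^{-1}(\partial_{u_2}\zeta,-\partial_{u_1}\zeta,0,\dots,0).$$

Let $\psi_s$ be the flow of $Y(s,\cdot)$ for a short time. It preserves $\mu(s,u)\,du$, and it differs from the identity for some $s$. Put $h(s,b,u)=g(s,b,\psi_s(u))$ and leave the other actions unchanged. By Eq. 4,

$$\frac{P_z^h(s,u)}{p_z(s)}-\frac{P_{z'}^h(s,u)}{p_{z'}(s)}=\mu(s,\psi_s(u))\det D\psi_s(u)-\mu(s,u)=0.$$

Thus $h$ is compatible, and its counterfactuals differ from those of $g$.

For part 3, replace $u$ by $-u$ in $g_{T-1}$ for one action. The last residual is still standard Gaussian and independent of $(Z,A,V)$, while the counterfactuals change. ∎

### B.3 Proof of Theorem 1

Fix $z\ne z'$ and $a^\circ\in\mathcal A_z$ such that the set $\mathcal B=(\mathcal A_z\cup\mathcal A_{z'})\setminus\{a^\circ\}$ is nonempty. There are finitely many such triples. Every ordered pair of distinct sequences has the form $(a^\circ,a)$, with $a\in\mathcal B$, for one of them. It therefore suffices to treat one triple and then take the union of the negligible sets.

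#### B.3.1 A functional equation

Put $\Psi_a=G_a^{-1}\circ H_a$ and $\Theta_a=\Psi_a\circ\Psi_{a^\circ}^{-1}$, so that $\Theta_{a^\circ}=\mathrm{id}$. For $w=G_{a^\circ}^{-1}(x)$, we have

$$C^h_{a^\circ\to a}(x)-C^g_{a^\circ\to a}(x)=G_a(\Theta_a(w))-G_a(w). \tag{9}$$

We must therefore show that each $\Theta_a$ is close to the identity.

For all these maps and their inverses, the first $TD$ coordinates of the image depend only on the first $TD$ coordinates of the argument. Let $\alpha_a(v)$ denote these coordinates of $\Theta_a(v,u)$. For $w=(v,u)$, write $\tilde w=(\tilde v,\tilde u)=\Psi_{a^\circ}^{-1}(w)$ and define

$$\lambda(v)=\frac{P_z^h(\tilde v,0)}{P_{z'}^h(\tilde v,0)},\qquad E(w)=\frac{P_z^h(\tilde w)-\lambda(v)P_{z'}^h(\tilde w)}{p_z(v)\,|\det D\Psi_{a^\circ}(\tilde w)|}. \tag{10}$$

A change of variables in Eq. 6 gives

$$P^h_z=\sum_{a\in\mathcal A_z}\big((p_zm_{z,a})\circ\Psi_a\big)\,|\det D\Psi_a|,$$

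and likewise for $z'$. Consequently,

$$E=\sum_{a\in\mathcal A_z}c_{z,a}\,(m_{z,a}\circ\Theta_a)-\sum_{a\in\mathcal A_{z'}}c_{z',a}\,(m_{z',a}\circ\Theta_a), \tag{11}$$

where

$$c_{z,a}=\frac{p_z\circ\alpha_a}{p_z}\,|\det D\Theta_a|,\qquad c_{z',a}=\lambda\,\frac{p_{z'}\circ\alpha_a}{p_z}\,|\det D\Theta_a|. \tag{12}$$

Note that $c_{z,a^\circ}=1$. For an order $r$ to be chosen, let $\theta(w)$ collect the $r$-jets at $w$ of $\Theta_a-\mathrm{id}$ for $a\in\mathcal B$, and of $c_i-1$ for the indices $i\ne(z,a^\circ)$ in Eq. 11. Let $M=\binom{r+d}{d}$ be the number of entries of $j^rE(w)$.

**Lemma 1.** There are $r\ge1$ and a semialgebraic set $\mathcal V$ of dimension at most $M-1$ that contains $(w,\theta(w))$ for all $w$, all $g$ and $h$, and all admissible laws.

*Proof.* Let $\sigma_a(v)$ be the state at time $T-1$ in the trajectory $C^h_{a^\circ\to a}(G_{a^\circ}(w))$. It does not depend on $u$. Define

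$$\chi(s,u)=h_{T-1}^{-1}\big(s,a^\circ_{T-1},g_{T-1}(s,a^\circ_{T-1},u)\big),\qquad \psi_a(s,u)=g_{T-1}^{-1}\big(s,a_{T-1},h_{T-1}(s,a_{T-1},u)\big).$$

Let $\chi^\#$ and $\psi_a^\#$ be their absolute Jacobian determinants with respect to $u$. Then $\tilde u=\chi(\sigma_{a^\circ}(v),u)$, and

$$\Theta_a(v,u)=\big(\alpha_a(v),\ \psi_a(\sigma_a(v),\tilde u)\big).$$

The matrix $D\Theta_a$ is block triangular. Hence, if the index $i$ has action sequence $a$,

$$c_i(v,u)=\beta_i(v)\ \psi_a^\#(\sigma_a(v),\tilde u)\ \chi^\#(\sigma_{a^\circ}(v),u)$$

for a smooth function $\beta_i$.

The functions $\alpha_a,\sigma_a,\beta_i$ have $TD$ variables. The functions $\chi,\psi_a,\chi^\#,\psi_a^\#$ have $2D\le TD$ variables, and this is where we use $T\ge2$. Together, they have a number $M_0$ of scalar components that does not depend on $r$.

By the chain and product rules, $(w,\theta(w))$ is a fixed polynomial function of $w$ and of the $r$-jets of these components at the points where they are evaluated. Let $\mathcal V$ be the image of this polynomial map, with all its arguments treated as free. By (F1),

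$$\dim\mathcal V\le d+M_0\binom{r+TD}{TD}.$$

As polynomials in $r$, the right side has degree $TD$ and $M$ has degree $d>TD$. Any sufficiently large $r$ works. ∎

We fix such an $r$ from now on.

#### B.3.2 Dividing by the distance to the truth

Regard $\theta$ as a free vector. For $m\in\mathcal M$, let $\mathcal J(w,\theta;m)\in\mathbb R^M$ be the $r$-jet at $w$ of the right side of Eq. 11, when the $\Theta_a$ and $c_i$ have the jets specified by $\theta$.

This function is linear in $m$ and smooth in $(w,\theta)$. It vanishes at $\theta=0$, by the definition of $\mathcal M$. For $\xi=(w,\tau,\omega)$, set

$$F(\xi;m)=\int_0^1\partial_\theta\mathcal J(w,s\tau\omega;m)\,\omega\,ds,\qquad\text{so that}\qquad \tau F(\xi;m)=\mathcal J(w,\tau\omega;m). \tag{13}$$

Then $F$ is smooth in $\xi$, including at $\tau=0$. It is polynomial in $\xi$ when $m$ is polynomial.

For an integer $B\ge1$, let $\mathcal P_B$ be the closure of

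$$\{(w,\tau,\omega):\ (w,\tau\omega)\in\mathcal V,\ |w|\le B,\ 0<\tau\le B,\ |\omega|=1\}.$$

The map $(w,\tau,\omega)\mapsto(w,\tau\omega)$ is injective on the displayed set. By (F1), $\mathcal P_B$ is therefore a compact semialgebraic set of dimension at most $M-1$. On $\mathcal P_B$, the function $F$ involves $m$ and its derivatives only in the ball of radius $2B$.

Let $\kappa(\xi)\in[0,1]$ be the Euclidean norm of those entries of $\omega$ that correspond to the displacements $\Theta_a(w)-w$ for $a\in\mathcal B$.

We next construct the directions. For $a\in\mathcal B$ and a smooth function $\varphi$, define $m^{a,\varphi}\in\mathcal M$ as follows.

- If $a\in\mathcal A_z$, put $\varphi$ in the component $(z,a)$ and $-\varphi$ in the component $(z,a^\circ)$.
- Otherwise, put $-\varphi$ in the components $(z',a)$ and $(z,a^\circ)$, and in one fixed component for each remaining value of $Z$.

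All other components are zero. In both cases, the right side of Eq. 11 becomes

$$c_i\,(\varphi\circ\Theta_a)-\varphi \tag{14}$$

for a single index $i$.

Choose a smooth, compactly supported $\zeta(v,u)$ that equals one on the ball of radius $2B+1$. Choose a smooth $\zeta_0(u)$ with integral one and compact support in $\{|u|>2B+1\}$. The function

$$\Pi\varphi(v,u)=(\zeta\varphi)(v,u)-\zeta_0(u)\int(\zeta\varphi)(v,u')\,du'$$

has compact support, has zero integral in $u$, and agrees with $\varphi$ on that ball.

For a tuple $\boldsymbol\varphi=(\varphi_a)_{a\in\mathcal B}$ of polynomials of degree at most $2r+1$, define the direction

$$e(\boldsymbol\varphi)=\sum_{a\in\mathcal B}m^{a,\Pi\varphi_a}.$$

The map $e$ is linear and injective. Call its image $\mathcal E_B$. If $\mathcal A_z=\mathcal A^T$, only the first case above occurs, so these directions leave $q$ unchanged. On $\mathcal P_B$ we have

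$$F(\xi;m+e(\boldsymbol\varphi))=F(\xi;m)+\Lambda_\xi\boldsymbol\varphi,$$

where the entries of the matrix $\Lambda_\xi$ are polynomials in $\xi$.

**Lemma 2.** If $\xi\in\mathcal P_B$ and $\kappa(\xi)>0$, then $\Lambda_\xi$ maps onto $\mathbb R^M$.

*Proof.* Choose $a\in\mathcal B$ whose displacement entry in $\omega$ is nonzero, and vary only $\varphi=\varphi_a$.

Suppose first that $\tau>0$. The point $w'=\Theta_a(w)$ specified by $\tau\omega$ then differs from $w$. Take an affine function $\ell$ with $\ell(w')=0$ and $\ell(w)=1$, and let $\varphi$ be $\ell^{r+1}$ times a polynomial of degree at most $r$. Its $r$-jet vanishes at $w'$ and can be prescribed freely at $w$. By Eqs. 13 and 14, $\Lambda_\xi\boldsymbol\varphi=-j^r\varphi(w)/\tau$, which is arbitrary.

Suppose next that $\tau=0$. Differentiating Eq. 14 in $\tau$ gives

$$\Lambda_\xi\boldsymbol\varphi=j^r(Y\cdot\nabla\varphi+y\varphi)(w),$$

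where the vector field $Y$ and the function $y$ have the jets specified by $\omega$, and $Y(w)\ne0$. Center the coordinates at $w$. If $\varphi$ is homogeneous of degree $l+1$, its image is $Y(w)\cdot\nabla\varphi$ plus terms of degree greater than $l$. Differentiation along a nonzero constant vector maps the homogeneous polynomials of degree $l+1$ onto those of degree $l$. We can therefore match any target successively in degrees $l=0,\dots,r$. ∎

**Lemma 3.** For each $B$ there are $\gamma\ge1$ and a Borel negligible set $\mathcal N_B$ such that every $m\notin\mathcal N_B$ satisfies

$$|F(\xi;m)|\ge c\,\kappa(\xi)^\gamma\qquad\text{for all }\xi\in\mathcal P_B, \tag{15}$$

for some $c=c(m)>0$.

*Proof.* Let $\sigma_{\min}(\xi)$ be the square root of the smallest eigenvalue of $\Lambda_\xi\Lambda_\xi^\top$. It is continuous and semialgebraic. By Lemma 2 and (F3), we have $\kappa^{\gamma_0}\le C\sigma_{\min}$ on $\mathcal P_B$.

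Put $\gamma=\gamma_0M+1$, and let $\mathcal N_B$ be the set of $m$ for which Eq. 15 fails for every $c>0$. For a fixed $c$, Eq. 15 defines a closed subset of $\mathcal M$. Hence $\mathcal N_B$ is Borel.

Fix $m\in\mathcal M$ and let $\boldsymbol\varphi$ range over a bounded ball. Then $F(\cdot\,;m+e(\boldsymbol\varphi))$ is Lipschitz on $\mathcal P_B$, uniformly in $\boldsymbol\varphi$. Put

$$\varepsilon_j=2^{-j\gamma},\qquad \mathcal P^j=\{\xi\in\mathcal P_B:\kappa(\xi)\ge2^{-j}\}.$$

Let $\Omega_j$ be the set of $\boldsymbol\varphi$ for which $|F(\cdot\,;m+e(\boldsymbol\varphi))|\le\varepsilon_j$ somewhere on $\mathcal P^j$.

By (F2), $\mathcal P^j$ contains a $2\varepsilon_j$-net of at most $C\varepsilon_j^{-(M-1)}$ points. If $\boldsymbol\varphi\in\Omega_j$, then some point $\xi$ of the net satisfies

$$|F(\xi;m)+\Lambda_\xi\boldsymbol\varphi|\le C\varepsilon_j.$$

For a given $\xi$, this confines $M$ orthogonal coordinates of $\boldsymbol\varphi$ to intervals of length $C\varepsilon_j/\sigma_{\min}(\xi)\le C\varepsilon_j2^{j\gamma_0}$. Therefore,

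$$\operatorname{vol}(\Omega_j)\le C\varepsilon_j^{-(M-1)}\big(\varepsilon_j2^{j\gamma_0}\big)^M=C2^{-j}.$$

By the Borel–Cantelli lemma, almost every $\boldsymbol\varphi$ lies outside $\Omega_j$ for all $j\ge j_0(\boldsymbol\varphi)\ge1$. Given $\xi$ with $\kappa(\xi)>0$, take the least $j\ge j_0$ such that $\xi\in\mathcal P^j$. If $j=j_0$, then $|F|>2^{-j_0\gamma}\ge2^{-j_0\gamma}\kappa^\gamma$. Otherwise $\kappa<2^{1-j}$, and so $|F|>2^{-\gamma}\kappa^\gamma$. Thus $m+e(\boldsymbol\varphi)\notin\mathcal N_B$.

The ball was arbitrary, so $\mathcal N_B$ is negligible with directions $\mathcal E_B$. ∎

Set $\mathcal N=\bigcup_B\mathcal N_B$. Its construction involves neither $g$, $h$ nor the $p_z$.

We now return to actual mechanisms and put

$$\delta(w)=\Big(\sum_{a\in\mathcal B}|\Theta_a(w)-w|^2\Big)^{1/2}.$$

Suppose that $m\notin\mathcal N$, $|w|\le B$ and $0<|\theta(w)|\le B$. By Lemma 1, the point $(w,|\theta(w)|,\theta(w)/|\theta(w)|)$ lies in $\mathcal P_B$, and there $\kappa=\delta(w)/|\theta(w)|$. Eqs. 13 and 15 give

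$$\delta(w)^\gamma\le C\,|j^rE(w)|\ |\theta(w)|^{\gamma-1}. \tag{16}$$

#### B.3.3 From the exponent $\gamma$ to the exponent $1-\eta$

Choose a closed ball $\mathbb B$ that contains $H_a^{-1}(\mathcal K)$ for all $h\in\mathcal H$ and all $a$. Choose $\rho$ so that $H_a^{-1}(H'_a(\mathbb B))$ lies in the ball of radius $\rho$ for all $h,h'\in\mathcal H$ and all $a$. Both choices depend only on $\mathcal H$ and $\mathcal K$. Below, norms are taken on $\mathbb B$, and constants do not depend on $h$.

Since $\mathcal H$ is bounded, all derivatives of $\Psi_a$ and $\Psi_a^{-1}$ are uniformly bounded on compact sets. Their Jacobian determinants and the densities $P^h_z,P^h_{z'}$ are therefore bounded away from zero there. It follows that $\Theta_a$, $c_i$ and $E$ are bounded in every $C^l$.

Fix an integer $B$ that bounds $|w|$ and $|\theta(w)|$ on $\mathbb B$ for all $h$. This fixes $\gamma$, independently of $\eta$.

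Let $\varepsilon=\Delta_\rho(h)$ and $\delta=\max_{\mathbb B}\delta(w)$. Both are bounded over $\mathcal H$. By Eqs. 7 and 10, $\|E\|_{C^0}\le C\varepsilon$. We claim that $\delta\le C\varepsilon^{1-\eta}$. This is immediate if $\delta\le\varepsilon$, so assume that $\delta>\varepsilon$.

For $\nu\in(0,1/2)$, fact (F4) gives

$$\|E\|_{C^r}\le C\varepsilon^{1-\nu},\qquad \|\Theta_a-\mathrm{id}\|_{C^r}\le C\delta^{1-\nu}.$$

Put $\bar\lambda=\lambda p_{z'}/p_z$. Since $r\ge1$, Eq. 12 yields

$$c_{z,a}=1+O(\delta^{1-\nu}),\qquad c_{z',a}=\bar\lambda+O(\delta^{1-\nu}).$$

Substituting in Eq. 11 and using Eq. 4, we obtain

$$E=q\,(1-\bar\lambda)+O(\delta^{1-\nu}).$$

The function $q$ is bounded below on $\mathbb B$ by a positive constant, and $\varepsilon<\delta$. Hence $\bar\lambda=1+O(\delta^{1-\nu})$, and so $\|c_i-1\|_{C^0}\le C\delta^{1-\nu}$ for every $i$. A second application of (F4) gives

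$$|\theta(w)|\le C\delta^{(1-\nu)^2}\le C\delta^{1-2\nu}\qquad\text{on }\mathbb B.$$

Now apply Eq. 16 at a point where $\delta(w)=\delta$. We get

$$\delta^\gamma\le C\varepsilon^{1-\nu}\delta^{(\gamma-1)(1-2\nu)},\qquad\text{that is,}\qquad \delta^{1+2\nu(\gamma-1)}\le C\varepsilon^{1-\nu}.$$

The exponent $(1-\nu)/(1+2\nu(\gamma-1))$ tends to one as $\nu\to0$, which proves the claim. Since $G_a$ is Lipschitz on bounded sets, Eq. 9 now gives Eq. 8.

Finally, let $h$ be any compatible mechanism. Its odds $P_z^h/P_{z'}^h$ are continuous and agree almost everywhere with a function of $v$. Hence $\Delta_\rho(h)=0$ for every $\rho$. Applying Eq. 8 to the bounded family $\{g,h\}$ and to every compact $\mathcal K$ proves identifiability. ∎

### B.4 Proof of Theorem 2

Let $\mathsf k$ be a smooth, compactly supported kernel on $\mathbb R^d$ with integral one and vanishing moments of orders $1,\dots,l$, where $l\ge2d/\eta$. With bandwidth $\ell_n=n^{-\eta/(4d)}$, put

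$$\hat f_{z,a}(x)=\frac1{n\ell_n^d}\sum_{j=1}^n\mathbf 1[Z^{(j)}=z,\ A^{(j)}=a]\ \mathsf k\Big(\frac{x-X^{(j)}}{\ell_n}\Big).$$

Let $\mathcal K'$ be a compact ball that contains $H_a(\tilde w)$ for all $h\in\mathcal H$, all $a$ and all $|\tilde w|\le\rho$. By Taylor's theorem, the bias on $\mathcal K'$ is $O(\ell_n^l)=O(n^{-1/2})$.

The estimator is an average of independent terms bounded by $Cn^{\eta/4}$. By Hoeffding's inequality, its deviation from its mean at a fixed point exceeds $n^{-(1-\eta)/2}$ with probability at most $2\exp(-cn^{\eta/2})$. The estimator and its mean have Lipschitz constants $O(\ell_n^{-d-1})$. A union bound over a grid of polynomial size therefore shows that

$$\max_{z,a}\ \sup_{\mathcal K'}|\hat f_{z,a}-f_{z,a}|\le Cn^{-(1-\eta)/2}$$

with probability at least $1-C\exp(-cn^{\eta/2})$, after decreasing $c$.

On this event, Eqs. 6 and 7 and the boundedness of $\mathcal H$ give

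$$\sup_{h\in\mathcal H}|\hat\Delta_\rho(h)-\Delta_\rho(h)|\le Cn^{-(1-\eta)/2}.$$

Since $\Delta_\rho(g)=0$, both $\hat\Delta_\rho(g)$ and $\Delta_\rho(\hat h)$ are $O(n^{-(1-\eta)/2})$. Up to this point, we have not used $m\notin\mathcal N$.

Theorem 1 now bounds the counterfactual error by $Cn^{-(1-\eta)^2/2}\le Cn^{-1/2+\eta}$, which is part 1.

All the trajectories involved lie in a compact set, on which $o$ is Lipschitz. Every estimated outcome is thus within $Cn^{-1/2+\eta}$ of the true one. Maximizing the estimates loses at most twice this amount, which is part 2.

For a fixed episode there are finitely many feasible sequences. The returned sequence is therefore optimal once this bound is below the smallest positive gap to the optimum. ∎

### B.5 Proof of Theorem 3

Write $\varepsilon=\Delta_\rho(h)^{1-\eta}$. Call two states *siblings* if $s=g(s_0,b_0,u)$ and $\bar s=g(s_0,\bar b_0,u)$ for a common parent $(s_0,u)$.

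Let $s,\bar s$ be siblings, and let their parent and $s'$ range over compact sets. Consider the episode $(s_0,s,s')$ with actions $(b_0,b)$ and alternative actions $(\bar b_0,\bar b)$. The mechanisms $g$ and $h$ predict

$$\big(s_0,\ \bar s,\ \Gamma^g_{(s,b)\to(\bar s,\bar b)}(s')\big)\qquad\text{and}\qquad\big(s_0,\ \hat s,\ \Gamma^h_{(s,b)\to(\hat s,\bar b)}(s')\big)$$

for some $\hat s$. By Theorem 1, these differ by $O(\varepsilon)$ if $\rho$ is large enough. Replacing $\hat s$ by $\bar s$ changes $\Gamma^h$ by another $O(\varepsilon)$, since $\mathcal H$ is bounded. This proves the required bound for siblings.

By the rank condition and the inverse function theorem, every state has an open neighborhood whose points are all siblings of one fixed state, with parents in a compact set. Finitely many such neighborhoods cover the connected set $\mathcal K_0$. Hence any two points of $\mathcal K_0$ are joined by a chain of siblings of bounded length, whose states and parents lie in a fixed compact set.

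For state-action pairs $p_1,p_2,p_3$, we have

$$\Gamma^h_{p_2\to p_3}\circ\Gamma^h_{p_1\to p_2}=\Gamma^h_{p_1\to p_3},$$

and the same holds for $g$. All intermediate values along a chain therefore stay in a fixed compact set, on which these maps are uniformly Lipschitz. Choosing $\rho$ for these compact sets and summing the errors along the chain completes the proof. ∎

### B.6 Proof of Theorem 4

Let the second model have mechanism $h$, noise density $\tilde q$ and policy $\tilde\pi$. Put $\phi_{s,b}(u)=h^{-1}(s,b,g(s,b,u))$.

The two conditional densities of $(A_1,S_2)$ given $(S_0,A_0,S_1)$ are continuous and equal almost everywhere, so they are equal everywhere. Thus, whenever $s'=g(s,b,u)$,

$$q(u'\mid u)\,\pi(b'\mid s',u')=\tilde q\big(\phi_{s',b'}(u')\mid\phi_{s,b}(u)\big)\ \tilde\pi\big(b'\mid s',\phi_{s',b'}(u')\big)\ |\det D\phi_{s',b'}(u')|. \tag{17}$$

Fix $s'$, and suppose that $\phi_{s',b'}(u')=\phi_{s',b''}(u'')$. Dividing the two corresponding instances of Eq. 17 cancels $\tilde q$. Hence $q(u'\mid u)/q(u''\mid u)$ takes the same value for all $(s,b,u)$ that lead to $s'$. Every $u$ occurs in such a triple, so (M1) gives $u'=u''$. It follows that $\phi_{s',b'}$ does not depend on $b'$, and we write it as $\phi_{s'}$.

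Summing Eq. 17 over $b'$ removes both policies and gives

$$(\phi_{s'})_\#Q_u=\tilde Q_{\phi_s(u)}\qquad\text{whenever }s'=g(s,b,u), \tag{18}$$

where $\#$ denotes the pushforward. Both mechanisms reach $s'$ under every noise value. Therefore $\phi_{s'}$ maps $\mathcal Q$ onto $\tilde{\mathcal Q}$ for every $s'$.

Let $(s_t)$ and $(\bar s_t)$ be trajectories generated by $g$ from the same initial state and the same noise $(u_t)$, under any two action sequences. We prove by induction that $\phi_{s_t}=\phi_{\bar s_t}$. This holds at $t=0$. If it holds at $t$, then Eq. 18 shows that $\phi_{\bar s_{t+1}}^{-1}\circ\phi_{s_{t+1}}$ preserves $Q_{u_t}$. This diffeomorphism also maps $\mathcal Q$ onto itself, so it is the identity by (M2).

Hence $h$ generates both trajectories from the common noise sequence $(\phi_{s_t}(u_t))_t$. Its counterfactuals therefore agree with those of $g$. ∎
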